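# Convex Clusters in Triangle-Free Graphs Force Logarithmically Many Self-Directed Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner predicts the labels of the nodes of a known graph in an order of its own choice. Sokolov et al. (2025) studied this problem for geodesically convex clusters. They suggested that for two clusters the optimal number of mistakes depends only on the clique number, and raised the same question for more clusters. We answer the multiclass question negatively. For every $k\ge101$ and all large $n$, we construct a triangle-free, 3-degenerate graph with $n$ nodes on which every learner of $k$ convex clusters makes $\Omega(k^2\ln(n/k^2))$ mistakes. This holds for randomized learners with unlimited running time. On bipartite graphs, in contrast, $O(k^2)$ mistakes suffice. We also show that when edges have lengths, two convex clusters already force $\Omega(\ln n)$ mistakes on planar graphs of treewidth three, which is optimal.

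## 1 Introduction

In self-directed node classification, a learner is given a graph $G$ with $n$ nodes, each carrying one of $k$ hidden labels. It repeatedly picks an unlabeled node, predicts its label, and is told the truth. We assume that the clusters are *convex*: a shortest path between two nodes of a cluster never leaves that cluster.

Sokolov et al. (2025) introduced this problem and gave efficient algorithms for it. Their bounds are $3(h(G)+1)^4\ln n$ mistakes for two clusters and $O(2^kh(G)^{4k}\ln n)$ for $k$ clusters, where $h(G)$ is the Hadwiger number. None of their lower bounds grows with $n$. They proposed that the optimum for two clusters may be $\omega(G)+1$, where $\omega(G)$ is the clique number, and asked the corresponding question for the multiclass case.

There is a good reason to expect a bound free of $n$. The logarithm in online learning is typically the cost of a binary search. A self-directed learner avoids that search by walking along a shortest path until the label changes. We show that, with a sufficiently large constant number of clusters, the logarithm nevertheless cannot be avoided, even when $\omega(G)=2$.

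**Main contributions.**

1. For $k\ge101$ we prove a lower bound of $\Omega(k^2\ln(n/k^2))$ on triangle-free, 3-degenerate graphs (Theorem 5). Hence no function of $k$ and $\omega(G)$ bounds the number of mistakes.
2. We observe that odd cycles are essential: on bipartite graphs, $k(k+1)/2$ mistakes suffice (Proposition 6).
3. For graphs with edge lengths we prove an optimal lower bound of $\Omega(\ln n)$ with two clusters on planar graphs (Theorem 7).

Our results leave the two-cluster conjecture for unweighted graphs untouched.

**Related work.** Self-directed learning was studied by Goldman and Sloan (1994) and Ben-David et al. (1997). Devulapalli and Hanneke (2024) characterized its multiclass mistake complexity, and Diakonikolas et al. (2023) treated Euclidean halfspaces. Thiessen and Gärtner (2021, 2022) considered active and online learning of convex sets in graphs. When convexity is defined by induced paths, the clique number controls several learning parameters of halfspaces (Bressan et al., 2025).

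Our construction has to respect a classical constraint: a node that may lie on either side of a cut-edge is equidistant from its ends. Comparing distances to the ends of an edge goes back to Djoković (1973). The constraint is used in work on halfspace separation (Chepoi, 2024; Nair, 2026, Proposition 10).

## 2 Preliminaries

All graphs are finite and connected. We write $d(x,x')$ for the distance and $I(x,x')$ for the set of nodes on shortest $x$–$x'$ paths. A labeling is *convex* if any two nodes $x,x'$ with equal labels share that label with all of $I(x,x')$. Some labels may be unused. Let $\mathrm M(G,k)$ be the least worst-case expected number of mistakes of a randomized self-directed learner on convex labelings of $G$ with $k$ labels.

**Weighted graphs and wires.** In a weighted graph, edges have positive integer lengths and may be parallel. Given a family of labelings, a *wire* is an edge whose ends have equal labels in every member of the family.

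**Observation 1.** *Take a weighted graph with a family of convex labelings in which every edge longer than 1 is a wire. Subdivide the wires into unit edges, and give the new nodes the label of their wire's ends. The resulting labelings are convex.*

Indeed, a shortest path either stays in one wire or consists of a shortest path between original nodes and at most two pieces of wires.

**Sparsity.** The Hadwiger number is the order of the largest clique minor. A graph is *3-degenerate* if each of its subgraphs has a node of degree at most 3.

## 3 A lower bound for triangle-free graphs

This section gives the construction. Full proofs are in the appendix. We begin with the property that makes learning hard.

Consider pairwise distinct labelings $y_w$ indexed by words $w\in\mathbb Z_3^L$. A prefix $\sigma$ *determines* a node if all extensions of $\sigma$ give that node the same label. The family is *evasive* if, whenever $\sigma$ does not determine $x$, there are digits $i,i'$ such that $\sigma i$ and $\sigma i'$ both determine $x$, with different labels.

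**Lemma 2.** *On an evasive family, every deterministic learner makes $L$ mistakes for some $w$. Every learner makes at least $2L/9$ expected mistakes when $w$ is uniformly random.*

To obtain such a family, consider the cube $\{0,1\}^{\mathbb Z_3}$, whose nodes we call *corners*. Let $f_i$ be its edge in direction $i$ with $z_{i+1}=0$ and $z_{i+2}=1$. The three edges $f_i$ partition the six nonconstant corners. We place a smaller instance, a *child*, on each $f_i$. A word starting with $i$ labels the cube by coordinate $i$ and continues inside child $i$. Each child is then entirely 0 under one of the other digits and entirely 1 under the remaining digit.

The difficulty is convexity. Suppose the ends of a unit edge have labels 0 and 1 in a whole family of convex labelings. Then every node that takes both labels in that family must be equidistant from the two ends. We therefore put a *separator label* between 0 and 1 on each cube edge. Fresh separator labels at each level would make $k$ grow with $L$. The construction below reuses the same 99 separator labels at all levels.

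**Sites and trunks.** The nine cube edges other than $f_0,f_1,f_2$ are the *sites*. There are six monotone paths from $000$ to $111$. Three have some $f_i$ as their middle edge, and the other three partition the sites. A *trunk* is a monotone path together with a *group* in $\{0,1\}$. We use nine trunks: the paths through the $f_i$ with both groups, and the other three paths with group 1. Let $F(f)$ be the trunk of the latter kind that contains the site $f$.

**Labels.** Each separator label has a *lane* $p\in\mathbb Z_3$, a *direction* $j\in\mathbb Z_3$, and a group. There are two kinds:

- 18 *auxiliary* labels $(p,g,j)$, of group $g\in\{0,1\}$;
- 81 *main* labels $(p,F,j)$, where $F$ is a trunk, which have the group of $F$.

Together with 0 and 1 this makes 101 labels. Two separator labels are *partners* if they have the same lane and group, have different directions, and are not both main.

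**The induction hypothesis.** Fix $L$ and set
$$A=4L+4,\qquad \alpha_m=A+2m,\qquad \beta_m=2A-2m .$$
Consider a weighted graph $G$ with labelings $(y_w)_{w\in\mathbb Z_3^m}$ and six *terminals* $u_{p,b}$, for $p\in\mathbb Z_3$ and $b\in\{0,1\}$. The terminal $u_{p,b}$ always has label $b$.

For a separator label $\lambda$, the *support* of $x$ is $S_\lambda(x)=\{w:y_w(x)=\lambda\}$. We call $x$ a *$\lambda$-node* if its support is nonempty. A set $Z_\lambda$ of $\lambda$-nodes is designated as *ports*. If $\lambda$ has lane $p$, let $Z_\lambda^+=Z_\lambda\cup\{u_{p,0},u_{p,1}\}$, and on this set define
$$\delta_\lambda(x,x')=d(x,x')-\varepsilon(x,x').$$
Here $\varepsilon=2$ for the pair of terminals, $\varepsilon=1$ if the supports differ, and $\varepsilon=0$ otherwise.

**Definition 3.** These data form a *module of level $m$* if the following hold for every separator label $\lambda$, with $p$ its lane.

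- **(M1)** Every $y_w$ is convex. Every edge has length 1 or is a wire of length at least $A$. No support contains all words.
- **(M2)** A walk with a terminal as an inner node is at least 2 longer than the distance between its ends.
- **(M3)** $\delta_\lambda$ is a metric, with value at least $A$ on distinct nodes.
- **(M4)** If $x$ is a $\lambda$-node, $x'\in Z^+_\lambda$, and $S_\lambda(x)\not\subseteq S_\lambda(x')$, then $I(x,x')$ contains a port of $\lambda$ with support $S_\lambda(x)$.
- **(M5)** For either $b$, put $e_q(x)=d(x,u_{q,b})-d(x,u_{p,b})$. Every $\lambda$-node has $e_{p-1}\ge-\alpha_m$ and $e_{p+1}\ge0$. Every node of $Z_\lambda^+$ has $e_{p-1}\ge\beta_m$ and $e_{p+1}\ge A$.
- **(M6)** If $x\in Z_\lambda$ and $b\in\{0,1\}$, then $I(x,u_{p,b})$ contains no port of a partner of $\lambda$.

Conditions (M3) and (M4) let us extend cluster $\lambda$ to the next level. The others allow these two to be restored. Given a module $G$ of level $m<L$, we build a graph $G'$ in four steps.

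**Step 1: attach cones.** The *cone* $X_\lambda$ has a new node $x^\lambda$ for each $x\in Z_\lambda^+$. Join $x^\lambda$ to $x$ by a unit edge, and to each other $x'^\lambda$ by a wire of length $\delta_\lambda(x,x')$. Cone nodes have label $\lambda$. For a set $\Lambda$ of separator labels, $G^\Lambda$ is $G$ with the cones of all $\lambda\in\Lambda$.

**Step 2: form the children.** Let $\Lambda_i$ be the set of separator labels of direction $i$. The child $K_i$ consists of $G^{\Lambda_i}$, its *lit* part, and a second, *dark* copy of $G$. Each $x\in G$ is joined to its dark copy $x^\circ$ by a wire of length $A$.

The ports of $\lambda$ in $K_i$ are $Z_\lambda^\circ\cup X_\lambda$ if $\lambda\in\Lambda_i$, and $Z_\lambda^\circ\cup Z_\lambda$ otherwise. Thus a node is never attached to two cones of the same label, which would force a triangle.

**Step 3: build the frame.** Let $s=2A+2+\max_i\operatorname{diam}K_i$ and $M=100s$.

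Let $\Theta_j$ be the graph that joins nodes $0$ and $1$ by a path $0,0_\lambda,1_\lambda,1$ with lengths $1,s,1$ for each $\lambda\in\Lambda_j$. Node $b$ has label $b$, node $b_\lambda$ has label $\lambda$, and both are on *side* $b$. Let $Q$ be the Cartesian product of $\Theta_0,\Theta_1,\Theta_2$. We call its nodes *points*.

For a corner $z$ and $\lambda\in\Lambda_j$, let $z_\lambda$ be $z$ with $z_j$ replaced by $(z_j)_\lambda$. For a cube edge $f=zz'$ of direction $j$, the points $P_\lambda(f)=\{z,z_\lambda,z'_\lambda,z'\}$ lie *over* $f$.

Each lane $p$ has the following *locations*, and each location holds a set of points.

| Location | Points |
|---|---|
| $\mathrm{cen}(p)$ | all points whose separator labels have lane $p$ and are pairwise partners |
| $\mathrm{trunk}(p,F)$ | $P_{(p,F,j)}(f)$ for each edge $f$ of $F$, with $j$ its direction |
| $\mathrm{gate}(p,F,z)$, $z$ a corner of $F$ | $z$, and all $z_\lambda$ with $\lambda$ of lane $p$ and not in the group of $F$ |
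| $\mathrm{bridge}(p,f)$, $f$ a site of direction $j$ | $P_{(p,0,j)}(f)$ |
| $\mathrm{ramp}(p,f,z)$, $z$ an end of that site | $z$ and $z_{(p,0,j)}$ |
| $\mathrm{in}(p,i)$ | $P_\lambda(f_i)$ for all $\lambda\in\Lambda_i$ of lane $p$ |
| $\mathrm{out}(p,i)$ | the two ends of $f_i$ |
| $\mathrm{end}(p,b)$ | $bbb$ |

We call the locations $\mathrm{cen}(p)$ *centers*. Let $\theta(z)=\alpha_{m+1}$ for constant corners and $\theta(z)=\beta_m-1$ for the others. The choice of $A$ gives
$$\alpha_m+2\le\theta(z)\le\beta_m-1. \tag{1}$$
The locations form a weighted graph $Y$ with these edges.

| Edge of $Y$ | Length |
|---|---|
| $\mathrm{cen}(p)$ to the other centers and to each gate of lane $p$ | $s$ |
| $\mathrm{gate}(p,F,z)$ to $\mathrm{trunk}(p,F)$ | $2s$ |
| $\mathrm{trunk}(p,F)$ to $\mathrm{end}(p,b)$ | $4M$ |
| $\mathrm{gate}(p,F,z)$ to $\mathrm{in}(p,i)$, if $f_i$ is an edge of $F$ and $z\in f_i$ | $4M$ |
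| $\mathrm{gate}(p,F(f),z)$ to $\mathrm{bridge}(p,f)$ and to $\mathrm{ramp}(p,f,z)$, for $z\in f$ | $2M$ |
| $\mathrm{bridge}(p,f)$ to $\mathrm{ramp}(p-1,f,z)$ | $s$ |
| $\mathrm{bridge}(p,f)$ to $\mathrm{ramp}(p,f,z)$ | $s+\theta(z)$ |
| $\mathrm{ramp}(p,f,z)$ to $\mathrm{out}(p,i)$ if $z\in f_i$, or to $\mathrm{end}(p,b)$ if $z=bbb$ | $3M$ |

A *frame node* $v$ is a location $\mathrm{loc}(v)$ together with a point $\mathrm{pt}(v)$ held there. Put
$$d_0(v,v')=d_Y(\mathrm{loc}(v),\mathrm{loc}(v'))+d_Q(\mathrm{pt}(v),\mathrm{pt}(v')).$$
Join two frame nodes by an edge of length $d_0$ if they have the same point, or if they have the same location and their points are adjacent in $Q$. Join them by an edge of length $d_0+1$ if their locations differ and their points are the ends of an edge of length $s$ in $Q$.

**Step 4: glue.** For $z\in f_i$ and $u=u_{p,z_i}$, identify
$$(\mathrm{in}(p,i),z)=u,\qquad(\mathrm{in}(p,i),z_\lambda)=u^\lambda,\qquad(\mathrm{out}(p,i),z)=u^\circ$$
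in $K_i$. The result is $G'$. Its terminals $u'_{p,b}$ are the nodes at $\mathrm{end}(p,b)$.

The labeling $y_{iw}$ gives a frame node the label of its $i$-th coordinate. It labels $K_i$ by $y_w$, and labels each other child $K_l$ constantly by the $i$-th coordinate of $f_l$. These rules agree on identified nodes. The ports of $\lambda$ are those of the children, together with the $\lambda$-nodes at trunks, gates and ramps.

**Proposition 4.** *$G'$ is a module of level $m+1$.*

Iterating the construction and combining copies gives our main result.

**Theorem 5 (Mistake lower bound).** *There are constants $c,C>0$ such that for all $k\ge101$ and $n\ge Ck^2$, some unweighted, triangle-free, 3-degenerate graph $G$ with $n$ nodes satisfies*
$$\mathrm M(G,k)\ge c\,k^2\ln(n/k^2).$$

**Correctness.** We outline the proof given in Appendices B–D. Because $M$ is large, shortest paths follow one of a few routes, and convexity can be checked on each route.

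The delicate condition is (M3). It fails if a shortest path between two ports passes through a port with a third support. The lanes prevent this: a path in lane $p$ crosses a site on the bridge of lane $p+1$, where it meets no separator label of its own lane.

A node on a bridge must pay $\theta$ to switch to its own lane. The payment towards the terminals increases with the level, while the payment towards the children decreases. Hence switching at once is strictly best, which is what (M5) records.

Finally, the centers contain nodes that take two partner labels. The two groups let every port reach its terminals without meeting a partner, which gives (M6).

### 3.1 Bipartite graphs

Triangle-free cannot be strengthened to bipartite in Theorem 5. The following extends the two-cluster argument of Sokolov et al. (2025).

**Proposition 6.** *If $G$ is unweighted and bipartite, then $\mathrm M(G,k)\le k(k+1)/2$.*

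## 4 Two clusters in weighted graphs

When cut-edges may be long, no separator labels are needed.

**Theorem 7.** *For infinitely many $n$ there is a weighted planar graph with $n$ nodes and treewidth at most 3 on which every deterministic learner of convex bipartitions makes at least $\log_3n-1$ mistakes. Randomized learners make $\Omega(\ln n)$ expected mistakes.*

The order is optimal. Convex bipartitions have VC dimension $O(h(G))$, also in weighted graphs (Duchet and Meyniel, 1983; Thiessen and Gärtner, 2021). So Halving (Littlestone, 1988) makes $O(\ln n)$ mistakes on planar graphs.

## 5 Discussion

**Other learning models.** A self-directed learner can follow any prescribed order, so our lower bounds also hold for online learning. In monophonic convexity, the number of halfspaces separating the ends of a given edge is bounded in terms of the clique number (Bressan et al., 2025). Finding one cut-edge therefore leaves only boundedly many mistakes. In our families, each mistake can be made to reveal only one more digit of the hidden word.

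**Sparsity.** Theorem 5 rules out bounds that depend only on $k$ and on the clique number, degeneracy, arboricity or chromatic number. Theorem 7 shows that the factor $\ln n$ cannot be removed from the planar two-cluster bound by any argument that also applies to weighted graphs.

**Open problems.** We did not optimize the constant 101. What is the least $k$ for which the mistake complexity of triangle-free graphs is unbounded? Can the graphs have bounded degree? Theorem 5 also leaves open whether $\mathrm{poly}(k,\omega(G))\ln n$ mistakes always suffice.

## References

- S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- M. Bressan, V. Chepoi, E. Esposito, M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.
- V. Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.
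- P. Devulapalli, S. Hanneke. The dimension of self-directed learning. *ALT*, 2024.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Self-directed linear classification. *COLT*, 2023.
- D. Ž. Djoković. Distance-preserving subgraphs of hypercubes. *J. Combin. Theory B*, 1973.
- P. Duchet, H. Meyniel. Ensemble convexes dans les graphes I. *European J. Combin.*, 1983.
- S. Goldman, R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.
- G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, F. Orabona. Self-directed node classification on graphs. *ALT*, 2025. arXiv:2409.01428.
- M. Thiessen, T. Gärtner. Active learning of convex halfspaces on graphs. *NeurIPS*, 2021.
- M. Thiessen, T. Gärtner. Online learning of convex sets on graphs. *ECML PKDD*, 2022.

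## Appendix A. Evasive families

**Proof of Lemma 2.** Maintain a prefix $\sigma$ that determines all nodes selected so far. Call a trial *open* if $\sigma$ does not determine the selected node. Since the labelings are distinct, $\sigma$ has length $L$ once all nodes have been selected.

Against a deterministic learner, the adversary appends one digit in each open trial, chosen to contradict the prediction. This forces $L$ mistakes.

Now let $w$ be uniform. After the prediction in an open trial, reveal further digits of $w$ until the selected node is determined. Given the past, the unrevealed digits are uniform. So an open trial is a mistake with probability at least $1/3$. Each revealed digit ends the trial with probability at least $2/3$, so an open trial reveals at most $3/2$ digits in expectation. The expected number of open trials is therefore at least $2L/3$. ∎

## Appendix B. Cones and children

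Throughout, $G$ is a module.

**Lemma 8.** *The following hold in $G^\Lambda$, for $\lambda\in\Lambda$.*

(a) *Distances between nodes of $G$ are unchanged. For $x,x'\in Z_\lambda^+$ we have $d(x^\lambda,x'^\lambda)=\delta_\lambda(x,x')$ and $d(x,x'^\lambda)=\delta_\lambda(x,x')+1$.*

(b) *Every $y_w$ is convex.*

(c) *Let $u,\bar u$ be the terminals in the lane of $\lambda$, and let $x\in G\setminus\{\bar u\}$. Then $d(x,u^\lambda)=d(x,u)$ if $I_G(x,u)$ meets $Z_\lambda$. Otherwise $d(x,u^\lambda)=d(x,u)+1$.*

*Proof.* (a) By (M3), a passage through a cone from $x$ to $x'$ has length at least $\delta_\lambda(x,x')+2\ge d_G(x,x')$. Equality requires $x,x'$ to be the two terminals of a lane. This proves the first claim. An excursion from $X_\lambda$ between $x^\lambda$ and $x'^\lambda$ costs at least $d(x,x')+2$, so $X_\lambda$ is convex. For $x\in G$,
$$d(x,x'^\lambda)=\min_{a\in Z_\lambda^+}\big(d(x,a)+1+\delta_\lambda(a,x')\big). \tag{2}$$
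The remaining formulas follow from (M3) and $d\ge\delta_\lambda$.

(b) Let $x,x'\in G$ have equal labels. If a shortest path between them used a cone, some shortest path in $G$ would contain both terminals of a lane. Those have different labels, which contradicts (M1). So the path lies in $G$ and is monochromatic.

It remains to consider a shortest path from $x\in G$ with $y_w(x)=\lambda$ to a cone node $x'^\lambda$. Suppose it enters $X_\lambda$ from $a$, and $y_w(a)\ne\lambda$. By (M4) there is a port $a_0\in I(x,a)$ with the support of $x$. Then $\delta_\lambda(a_0,a)=d(a_0,a)-1$, so by (M3), $a_0$ gives a strictly smaller value in (2). Hence $y_w(a)=\lambda$, and the first case applies to $x$ and $a$.

(c) In (2) with $x'=u$, the choice $a=u$ gives $d(x,u)+1$. A port $a$ gives $d(x,a)+d(a,u)$. By (M2), the choice $a=\bar u$ gives at least $d(x,u)+1$. ∎

**Lemma 9.** *The labelings $y_w$ of $K_i$ are convex. With its dark terminals, $K_i$ satisfies (M3)–(M6). For $\lambda\notin\Lambda_i$, conditions (M3) and (M4) also hold with the lit terminals.*

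*Proof.* By Lemma 8(a), $K_i$ is an isometric subgraph of the product of $G^{\Lambda_i}$ with an edge of length $A$. Its shortest paths project to shortest paths, which gives convexity.

(M3): Write $x^\circ$ as $(x,0)$. Let $(x,1)$ denote $x^\lambda$ if $\lambda\in\Lambda_i$, and the lit node $x$ otherwise. By Lemma 8(a), the new $\delta_\lambda$ is a restriction of the metric $\delta_\lambda(x,x')+A|b-b'|$ on $Z^+_\lambda\times\{0,1\}$. Here we use that cone nodes have full support and nodes of $G$ do not.

(M4): Cone nodes are ports, and as targets they impose no requirement. In all other cases, apply (M4) in $G$ and take the resulting port in the same copy as the target.

(M5): Copies of nodes of $G$ keep their values $e_q$. For a cone node,
$$d(x^\lambda,u_{q,b})=\min_{a\in Z^+_\lambda}\big(\delta_\lambda(x,a)+1+d(a,u_{q,b})\big),$$
so it inherits the inequalities for $Z_\lambda^+$.

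(M6): By (M2), a shortest path from a port of $G$ to $u=u_{p,b}$ uses no cone. So (M6) for $G$ applies to copies of ports. A path from $x^\lambda$ to $u$ that last leaves $X_\lambda$ at $a$ has length at least $\delta_\lambda(x,u)+1+\varepsilon(a,u)$. Hence $I(x^\lambda,u^\circ)\subseteq X_\lambda\cup\{u,u^\circ\}$. ∎

## Appendix C. Proof of Proposition 4

### C.1 Shortest paths

A walk along frame edges has an image in $Q$. It also has an image in $Y$, obtained by replacing each edge with a shortest path in $Y$. Its length is at least the sum of the lengths of the two images, hence at least $d_0$. We call it *tight* if its length equals $d_0$.

Divide $G'$ into *blocks*:

- the *hub*, consisting of all centers, gates and trunks;
- for each site, its bridges and ramps;
- each child, including its in and out locations;
- each new terminal on its own.

A site is *adjacent* to a child or terminal if they share a corner. Two children, or a child and a terminal, have exactly one common adjacent site. Sites adjacent to $K_i$ have directions other than $i$.

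**Lemma 10.** *Let $v,v'$ be frame nodes, with $v$ in lane $p$, and let $q\neq p$.*

(a) *For every walk in $Y$ from $\mathrm{loc}(v)$ to $\mathrm{loc}(v')$ through a center, of length $\ell$, there is a frame walk from $v$ to $v'$ of length at most $\ell+d_Q(\mathrm{pt}(v),\mathrm{pt}(v'))$.*

(b) *If $v,v'$ are $\lambda$-nodes, some frame walk between them has length at most $d_0+1$. It can be chosen tight if their $\lambda$-coordinates are equal.*

(c) *Let $v$ lie in the hub or a site, and let $z$ be the end of $f_i$ on the side of $\mathrm{pt}(v)_i$. There is a tight walk from $(\mathrm{in}(p,i),z)$ to $v$. In $Y$, the location of $v$ is at least $s$ farther from $\mathrm{in}(q,i)$ than from $\mathrm{in}(p,i)$.*

(d) *Let $v$ lie in the hub or in a site not containing $bbb$, or let $v=u'_{p,1-b}$. Some frame walk from $v$ to $u'_{p,b}$ has length at most $d_0+2$. In $Y$, the location of $v$ is at least $s$ farther from $\mathrm{end}(q,b)$ than from $\mathrm{end}(p,b)$.*

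*Proof.* (a) Every edge of $Y$ between different lanes has length $s$ and joins locations equally far from the set of centers. Hence
$$d_Y(\mathrm{loc}(v),\mathrm{cen}(q))=d_Y(\mathrm{loc}(v),\mathrm{cen}(p))+s. \tag{3}$$
Also, $v$ has a wire to the same point at $\mathrm{cen}(p)$, unless it is already there. So it suffices to join nodes at centers tightly.

Follow a shortest path in each coordinate, in three stages. First leave the separator labels not shared with the target. Next cross the coordinates that go between 0 and 1, using auxiliary labels in the group of the retained labels, if any. Finally move to the remaining coordinates of the target. All points visited are held at the center. If the lanes differ, change centers at the corner reached after the first stage.

(b) If the points agree in the other coordinates, at most one edge is needed. Otherwise we show that a shortest path in $Y$ passes through a center, and apply (a). We may assume that neither location is a center.

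Say that a location *hangs on* $F$ if it is a gate of $F$ or a neighbor of one in $Y$. If the two locations hang on no common trunk, a path avoiding the centers must pass through an in, out or end location, and is not shortest.

So let both hang on $F$. Outside the gates, all $\lambda$-nodes hanging on $F$ lie over one edge of $F$. Moreover, $\lambda$ does not occur at both $\mathrm{trunk}(p,F)$ and a gate of $F$. Hence one location is $\mathrm{gate}(p,F,z)$, and the other is a different gate or lies over an edge not containing $z$. The claim follows because two gates of $F$ are $2s$ apart through the center and $4s$ apart through the trunk.

(c) If $v$ is at a trunk containing $f_i$, take the wire to $z$ there and follow the trunk. If $v$ is at a gate joined to $\mathrm{in}(p,i)$, that gate has corner $z$, and we take the wire to it. In all other cases a shortest path in $Y$ passes through $\mathrm{cen}(p)$, because sites and children hang on different trunks. Then (a) applies. Likewise, a shortest path from $\mathrm{loc}(v)$ to $\mathrm{in}(q,i)$ passes through $\mathrm{cen}(q)$, so (3) gives the last claim.

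(d) For a center, use (a). From a trunk or terminal, follow a trunk to $bbb$. Otherwise step to the adjacent corner if necessary, take the wire to the trunk on which $\mathrm{loc}(v)$ hangs, and follow that trunk. Only the first step can add to $d_0$, and it adds at most 2.

A shortest path in $Y$ to $\mathrm{end}(q,b)$ either passes through $\mathrm{cen}(q)$, where (3) applies, or changes lanes within the site of $v$. The latter adds at least $s$ to the distance $6M+2s$ to $\mathrm{end}(p,b)$. ∎

**Lemma 11.** *Take a walk in $G'$ that is at most 1 longer than the distance between its ends. Record the blocks it visits, including those visited by its image in $Y$. It stays in one block, or follows one of these routes:*

- *a* site route*: one site, with at most one adjacent child or terminal on each side;*
- *a* hub route*: the hub, with at most one other block on each side.*

*No block is re-entered. Between different blocks, a site route is used whenever one exists.*

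*Proof.* Contract the blocks in $Y$ and divide lengths by $M$. The hub has edges of length 2 to the sites and length 4 to the children and terminals. A site has edges of length 3 to its adjacent children and terminals. The stated routes are exactly the shortest paths of this graph.

Each block has diameter at most $14s$. For the hub this follows from Lemma 10(a). For a site, use two wires of length at most $6s$, one bridge, and at most two further unit edges. So each route can be followed with additive overhead at most $42s<M-2$. ∎

In particular, (M2) holds for $G'$. Shortest paths between nodes of one child stay in that child, and no shortest path has a child as an intermediate block.

**Lemma 12.** *Take a shortest path on a hub route from $x\in K_i$ to a frame node $v$ of lane $p$. Let $b$ be the side of $\mathrm{pt}(v)_i$, let $u=u_{p,b}$ be the lit terminal of $K_i$, and let $t$ be the last node of the path in $K_i$.*

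(a) *Either $t=u$, or $t=u^\mu$ for some $\mu$.*

(b) *Suppose $x$ is neither a cone node nor a copy of $u_{p,1-b}$. Then $t=u^\mu$ implies $\mathrm{pt}(v)_i=b_\mu$.*

(c) *If $\mathrm{pt}(v)_i=b_\lambda$ and $x$ is a $\lambda$-node, then $t=u^\lambda$.*

*Proof.* The node $t$ is at an in location. By Lemma 10(c),
$$d(x,t)+d_0(t,v)\le d(x,u)+d_0(u,v).$$
If $t$ had a different lane or side, then $d_0(t,v)\ge d_0(u,v)+s-1$. This is impossible because $s-1>\operatorname{diam}K_i$. This proves (a).

If $t=u^\mu$ and $\mathrm{pt}(v)_i\neq b_\mu$, then $d_0(t,v)=d_0(u,v)+1$. Lemma 8(c) gives $d(x,t)\ge d(x,u)$, a contradiction. This proves (b).

For (c), Lemma 8 and (M4) give $d(x,u^\lambda)\le d(x,u)$. By Lemma 10(b), there is a tight walk from $u^\lambda$ to $v$. Replacing $u^\lambda$ by $u$ increases $d_0$ by 1 and saves nothing inside the child. Replacing it by another $u^\mu$ increases $d_0$ by 2 and saves at most 1. ∎

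### C.2 Convexity

Fix the labeling $y_{iw}$ and a shortest path whose ends have equal labels. We show that the path is monochromatic.

*Paths using only frame edges.* Suppose the common label is a separator label. By Lemma 10(b) the path has length at most $d_0+1$. Leaving that label would add at least 2 to its image in $Q$, so the path keeps it.

Suppose the common label is $b\in\{0,1\}$. If the image in $Y$ visits a center, then by Lemma 10(a) the image in $Q$ is shortest. Its $i$-th coordinate is therefore constant.

Otherwise, by Lemma 11, the path meets only one site, or only one trunk with its gates, apart from the attached end blocks. So there is a monotone cube path $R$ such that every point visited is $z$ or $z_\mu$ for a corner $z$ of $R$. The path $R$ is induced and has just one edge in direction $i$. If the $i$-th coordinate leaves $b$ at a corner $z$, it must therefore return at the same corner. But the direct wire between these two visits is strictly shorter.

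*Paths with an end in a child.* If both ends are in the same child, use Lemmas 9 and 11. A child other than $K_i$ is monochromatic, so we may discard the part of the path inside it.

It remains to treat a path from $x\in K_i$ to a node outside $K_i$. Let $t$ be its last node in $K_i$. On a site route, the site has a direction other than $i$, so all nodes from $t$ onwards have the same label. On a hub route, Lemma 12 shows that $t$ has the label of $x$. In both cases, Lemma 9 handles the part up to $t$, and the frame case handles the rest.

The other parts of (M1) are immediate from the construction.

### C.3 Lanes

Fix $\lambda$, of lane $p$ and direction $j$. For a site $f=zz'$ and a node $v$ in its block, let $D_q(v)$ be the distance from $v$ to $(\mathrm{ramp}(q,f,z),z)$.

**Lemma 13.**

(a) *For $v=(\mathrm{ramp}(p,f,z'),z')$, we have $D_{p-1}-D_p=\theta(z')$ and $D_{p+1}-D_p=\theta(z)$. A path attaining $D_p$ contains no $\lambda$-node.*

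(b) *For any $v$ at a ramp of lane $p$, we have $D_{p-1}-D_p\ge\theta(z')-1$ and $D_{p+1}-D_p\ge\theta(z)-1$.*

(c) *For $v$ at $\mathrm{bridge}(p,f)$, we have $D_{p-1}-D_p=-\theta(z)$ and $D_{p+1}>D_p$.*

*Proof.* The distances in $Y$ from $\mathrm{ramp}(p,f,z')$ to the ramps at $z$ in lanes $p$, $p-1$, $p+1$ are $2s$, $2s+\theta(z')$, $2s+\theta(z)$. Each is attained through a bridge, so tight walks exist in (a).

The first distance is attained only through $\mathrm{bridge}(p+1,f)$. A tight walk containing a $\lambda$-node would have to cross from $z'_\lambda$ to $z_\lambda$ directly between the ramps. That edge has length $d_0+1$. This proves (a).

For the other node at $\mathrm{ramp}(p,f,z')$, the same edge gives $D_p\le d_0+1$, while always $D_q\ge d_0$. Different ramps at $z$ are at least $2s$ apart. This proves (b).

In (c), the three distances in $Y$ are $s+\theta(z)$, $s$, and at least $3s$, and tight walks exist. ∎

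**Lemma 14.** *Let $x$ be a $\lambda$-node of $G'$ and let $x'\in Z^+_\lambda$. A shortest $x$–$x'$ path on a site route enters or leaves a child only at a dark terminal of lane $p$.*

*Proof.* A wire between the site and an adjacent block can be routed through a ramp at no extra cost. We compare each choice of lanes with lane $p$, using (1), Lemma 13, and (M5) in the children.

Suppose one end is in a child and the other is a new terminal or a port at a ramp. Another lane saves at most $\alpha_m$ in the child and costs at least $\alpha_m+1$ in the site.

Suppose both ends are in children. Different lanes at the two children again cost more in the site than they can save. Lane $p-1$ at both costs at least $\beta_m-\alpha_m>0$. Lane $p+1$ at both costs at least $A$.

Finally, suppose $x$ is at a bridge and $x'$ is in a child. Lane $p-1$ costs at least $\beta_m-\theta(z)>0$, and lane $p+1$ is worse at both ends. ∎

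**Verification of (M5).** Let $x$ be a $\lambda$-node in a child. Let $z'z$ be the site joining that child to $z=bbb$. By Lemma 13(a), changing from lane $q$ to $q+1$ on the way to $z$ costs $\alpha_{m+1}$, and changing to $q-1$ costs $\beta_m-1$. Lane $p$ is optimal for reaching $u'_{p,b}$. So the new values of $x$ are
$$e'_{p-1}=\min\{e_{p-1},\ \beta_m-1,\ e_{p+1}+\alpha_{m+1}\},$$
$$e'_{p+1}=\min\{e_{p+1},\ \alpha_{m+1},\ e_{p-1}+\beta_m-1\}.$$
These are at least $-\alpha_{m+1}$ and $0$. For ports they are at least $\beta_{m+1}$ and $A$, since $A+\alpha_{m+1}\ge\beta_{m+1}$.

For $\lambda$-nodes in a site containing $bbb$, use Lemma 13(b) and (c), with $\theta(z)=\alpha_{m+1}$ and $\theta(z')-1=\beta_{m+1}$. For the remaining $\lambda$-nodes and for $u'_{p,1-b}$, Lemma 10(d) gives $e'_q\ge s-2\ge2A$ for $q\ne p$. For $u'_{p,b}$ itself, $e'_q\ge6M$.

### C.4 Ports

Call a $\lambda$-node *new* if it is a frame node or belongs to $X_\lambda$. Its support consists of all words starting with $j$. Every other $\lambda$-node is *old*. If it lies in $K_i$, its support is a proper subset of the words starting with $i$.

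Lemmas 12 and 14 describe how a shortest path leaves $K_i$, when it runs from a $\lambda$-node in $K_i$ to a node $x'\in Z_\lambda^+$ outside $K_i$.

- **(E1)** On a site route, it leaves at a dark terminal of lane $p$.
- **(E2)** On a hub route with $i\ne j$, it leaves at a lit terminal of lane $p$. Here we use that $x'$ has only one separator coordinate.
- **(E3)** On a hub route with $i=j$, it leaves at a node of $X_\lambda$.

On a hub route, $x'$ is new. Conversely, if $i=j$ and $x'$ is new, the route is a hub route.

**Verification of (M3).** The lower bound $A$ holds within children by Lemma 9. All other pairs are at distance at least $s$.

For the triangle inequality, take distinct $x_1,x,x_2\in Z^+_\lambda$ and let $\eta=d(x_1,x)+d(x,x_2)-d(x_1,x_2)$. We need
$$\eta\ge\varepsilon(x_1,x)+\varepsilon(x,x_2)-\varepsilon(x_1,x_2).$$
The right side is at most 2, so assume $\eta\le1$. Then Lemma 11 applies to the walk through $x$, and $x$ is not a terminal. The right side is zero if $x$ has the support of $x_1$ or $x_2$, or if both $x_1$ and $x_2$ are terminals. We exclude these cases.

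Suppose $x$ is outside the children. It is new, so $x_1,x_2$ are old ports or terminals, and at least one is old. Thus the walk is a site route and $x$ lies in its site. The supports of $x_1$ and $x_2$ differ, so we need $\eta\ge1$. This follows from Lemmas 14 and 13(a).

Suppose $x\in K_i$. By Lemma 11 we may assume $x_1\in K_i$. If also $x_2\in K_i$, use Lemma 9. Otherwise let $t$ be the last node in $K_i$ of a shortest $x$–$x_2$ path. Then
$$\eta\ge d(x_1,x)+d(x,t)-d(x_1,t).$$
In case (E3), $t$ has the support of $x_2$, so (M3) in $K_i$ gives the required inequality. In cases (E1) and (E2), the supports of $x_1$ and $x_2$ differ, so we need only $\eta\ge1$. This is (M3) in $K_i$ for $x_1,x$ and the terminal $t$.

**Verification of (M4).** We may assume that $x$ is not a port, and, by Lemma 9, that $x,x'$ are not in the same child.

If $x$ is old, case (E3) is excluded by $S_\lambda(x)\not\subseteq S_\lambda(x')$. In cases (E1) and (E2), apply Lemma 9 to $x$ and the terminal at which the path leaves the child.

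Otherwise $x$ is at a center or a bridge, and $x'$ is an old port or a terminal. We find a new port on a shortest path.

*Site route.* Here $x$ is at $\mathrm{bridge}(p,f)$. By Lemma 14, some shortest path passes through $(\mathrm{ramp}(p,f,z),z)$ for an end $z$ of $f$. That node is reached tightly by moving to $z_\lambda$ on the bridge and taking the wire to the port $z_\lambda$ at the ramp.

*Hub route to a terminal $u'_{p,b}$.* If $x$ is at a center, let $z=bbb$ and choose a trunk $F$ whose group differs from that of $\lambda$. If $x$ is at $\mathrm{bridge}(p,f)$, let $z$ be the end of $f$ with $z_j=b$, and let $F=F(f)$. Move to $z_\lambda$ within the location of $x$, and take the wire to the port $z_\lambda$ at $\mathrm{gate}(p,F,z)$. Then step to $z$ and follow the trunk to the terminal. This walk is tight, hence shortest by Lemma 11.

*Hub route to an old port $x'\in K_i$.* By Lemma 12, a shortest path enters $K_i$ at a lit terminal $u$ of lane $p$, or at $u^\mu$, where $\mu$ labels the $i$-th coordinate of $x$. If $\mu=\lambda$, then $u^\mu$ is the required port.

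If $\mu\ne\lambda$, then $x$ is at a center and $\mu$ is a partner of $\lambda$. By (M6) and Lemma 8(c), $d(x',u^\mu)=d(x',u)+1$. So we may assume that the path enters at $u$.

Let $z=\mathrm{pt}(u)$, and let $F$ be the trunk through $f_i$ whose group differs from that of $\lambda$. Go from $x$ to the center, move there to $z_\lambda$, and take the wire to the port $z_\lambda$ at $\mathrm{gate}(p,F,z)$. Then step to $z$ and take the wire to $u$. This walk is tight, so it can replace the part of the path before $u$.

**Verification of (M6).** For a port in a child, use (E1), Lemma 9 and Lemma 13(a). The last of these applies to every separator label of lane $p$. A port in a site containing $bbb$ reaches $u'_{p,b}$ within that site, where all separator labels have direction $j$.

For any other port, Lemma 10(d) shows that a shortest path to $u'_{p,b}$ has length at most $d_0+2$. Its image in $Y$ must then be the path ramp, gate, trunk, end, or a final part of that path. Every other walk in $Y$ is at least $s$ longer.

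The labels at that trunk are not partners of $\lambda$: either the port is itself on the trunk and both labels are main, or the groups differ. The ramp holds no separator label except $\lambda$. Finally, a node $z_\mu$ at the gate with $\mu\ne\lambda$ has only one neighbor at the visited locations, so it is not on the path.

This completes the proof of Proposition 4. ∎

## Appendix D. Proof of Theorem 5

*The base module.* Take three unit edges $a_{p,0}a_{p,1}$. Join $a_{p,b}$ to each other $a_{q,b}$, and to a leaf $u_{p,b}$, by wires of length $2A$. Give $a_{p,b}$ and $u_{p,b}$ label $b$, and take no ports. This labeling is convex. The terminals are leaves, and their values $e_q$ for $q\ne p$ are at least $2A$. So this is a module of level 0.

Proposition 4 gives a module of level $L\ge1$. Attach all 99 cones to it and call the result $H$. Its labelings are convex by Lemma 8. For each of the 101 labels, some node of $H$ always has that label.

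*Evasiveness.* We use induction on the level. A frame node is determined by the first digit. A node of $K_i$ has label 0 under digit $i+1$ and label 1 under digit $i+2$. This handles the empty prefix. After digit $i$, the only undetermined nodes are copies of nodes of the previous module in $K_i$. The corners distinguish the three first digits, so the labelings are distinct. The final cones add only nodes with constant labels.

*Size.* Each level multiplies the number of nodes by at most a constant. Each new edge length, and the new diameter, is $O(A+\text{old diameter})$. Hence the total length of the edges of $H$ is $2^{O(L)}$.

*Unit edges.* At one location, the unit edges form a subgraph of a product of three star forests. Such a graph is bipartite and 3-degenerate. Different locations are not joined by unit frame edges. The unit edges at in locations are cone edges, and attaching a cone adds only pendant unit edges. By induction, the unit edges of $H$ form a bipartite, 3-degenerate graph.

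*Using $k$ labels.* Choose $\Theta(k^2)$ sets of 101 labels, any two of which share at most one label. For $k<101^2$, one set suffices. Otherwise take a prime $q$ with $\max(101,k/202)\le q\le k/101$. Use the graphs of the $q^2$ affine functions on $\mathbb F_q$, restricted to 101 fixed arguments.

For each set, take a copy of $H$ with those labels and its own word. For each label in use, add a node with that label. Join it to the corresponding constant node in every copy that uses the label, by a wire of length $2\operatorname{diam}H+1$.

The resulting graph is connected. Its shortest paths use the fewest possible new wires. Two nodes with the same label in different copies are therefore joined through the added node of that label. It follows that every choice of words gives a convex labeling.

Subdivide all edges longer than 1. By Observation 1 the labelings remain convex, and each copy remains evasive. The subdivided edges had length at least $A\ge4$, so the graph is triangle-free. It is 3-degenerate, because we can first remove the subdivision nodes.

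The graph has $k^2\,2^{O(L)}$ nodes. Choose $L=\Theta(\ln(n/k^2))$ so that this is at most $n$, and pad with a monochromatic pendant path. Draw the words independently and uniformly. By Lemma 2, every learner makes at least $2L/9$ expected mistakes in each of the $\Theta(k^2)$ copies. ∎

## Appendix E. Remaining proofs

**Proof of Proposition 6.** Select any unlabeled node, and let $c$ be its label. Call a node *excluded* if it is closer to $b$ than to $a$ for some known cut-edge $ab$ with $a$ labeled $c$. By convexity, excluded nodes do not have label $c$.

Repeatedly select an unlabeled, non-excluded neighbor of a known $c$-node, and predict $c$. Since clusters are connected, this finds the whole cluster. Then start again with another unlabeled node.

There are at most $k$ starts. Suppose another mistake reveals label $e$ at a node $x$. If a cut-edge $ab$ with labels $c,e$ had been known, convexity would give $d(x,b)\le d(x,a)$. Parity makes this strict, so $x$ would have been excluded. Hence each such mistake reveals a new adjacent pair of labels. The total is at most $k+\binom k2$. ∎

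**Proof of Theorem 7.** Let $B$ be the cube without the corner $101$, with terminals $000$ and $111$. It is an isometric subgraph of the cube. Mark the edges
$$e_0=(*,1,0),\qquad e_1=(1,*,0),\qquad e_2=(0,1,*).$$
Let $G_0$ be a unit edge whose ends are terminals labeled 0 and 1. To obtain $G_L$, give each edge of $B$ length $3^{L-1}$ and replace each $e_i$ by a copy of $G_{L-1}$. Identify the terminal labeled $b$ with the end of $e_i$ whose $i$-th coordinate is $b$.

The terminals of $G_L$ are at distance $3^L$, and $G_L$ has $n=(5\cdot3^L-1)/2$ nodes. Adding an edge between the terminals of $B$ gives a subdivision of the wheel with four spokes. Gluing along edges preserves planarity and treewidth at most 3, so $G_L$ has both properties.

The labeling $y_{iw}$ labels the copy on $e_i$ by $y_w$ and everything else by coordinate $i$. The two fixed coordinates of each $e_i$ differ, so the family is evasive, as in Appendix D.

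For convexity, let $F$ be the copy on $e_i$, with terminals $t_0,t_1$. Suppose a shortest path has two cut-edges, and take a minimal such subpath. By symmetry of the argument, assume that its ends $x,x'$ have label 0. Its inner nodes then have label 1.

- If both cut-edges are in $F$, the path stays in $F$. This contradicts the induction hypothesis.
- If neither is in $F$, a shortest path between two corners changes coordinate $i$ twice. This is impossible because $B$ is isometric.
- If only the edge at $x$ is in $F$, the path passes through $t_1$, and $x'$ is a corner with $i$-th coordinate 0. Then $d(t_1,x')=d(t_1,t_0)+d(t_0,x')$, so $t_1\in I(x,t_0)$. This contradicts convexity in $F$.

So all $y_w$ are convex. Lemma 2 and $L\ge\log_3n-1$ complete the proof. ∎
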